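# Arbitrarily many metastable rhythms in stochastic integrate-and-fire networks with a deep reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural populations can dwell for long times in distinct patterns of activity, and models with many such patterns usually rely on clustered connectivity. For unstructured networks of stochastic leaky integrate-and-fire neurons with threshold power-law intensity, Paliwal, Ocker and Brinkman found that a deterministic mean-field approximation has at most two stable states. We show that this count cannot be extended to the metastable states of the spiking network, even with a larger constant, if the threshold may lie arbitrarily far above the reset. For every $K$ we construct networks with $K$ coexisting rhythms, each lasting for a time exponential in the number of neurons. The networks are i) a single excitatory population with exponent slightly below one, whose mean-field approximation predicts only silence, and ii) an excitatory-inhibitory network with exponent two, whose two cell types have different thresholds and inputs. Both constructions need tuned parameters and a very large excitatory threshold, depending on $K$. Neither uses clusters, synaptic delays or adaptation.

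## I. Introduction

The number of long-lived activity patterns that a circuit supports limits what it can hold in its dynamics. In spiking models, a large repertoire is usually built into the wiring, with one cluster of neurons for each pattern [1]. It is less clear how large the repertoire can be when the wiring has no structure.

Paliwal, Ocker and Brinkman [2], building on Ocker [3], studied this question for stochastic leaky integrate-and-fire (sLIF) neurons with intensity $\lfloor V-\theta\rfloor_+^\alpha$. Their mean-field approximation for a homogeneous network is
$$\dot{\bar V}=-\bar V+\mathcal E+(J-\bar V)\lfloor \bar V-\theta\rfloor_+^\alpha .\tag{1}$$
They showed that it has at most two stable fixed points for any exponent, and associated these with metastable states of the spiking network. They set $\theta=1$, but their argument does not depend on this choice. Here we ask whether such a bound holds for the metastable states themselves.

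For networks of this type, Löcherbach and Monmarché [4] proved exponentially long survival of activity and, for saturating intensities, metastability of a single active state. Cormier, Tanré and Veltz [5] obtained periodic solutions of the large-network limit through a Hopf bifurcation. Families of periodic solutions are known in an age-structured model with a specially chosen activity-dependent refractory period [6]. Coexisting stable oscillations are known when transmission delays are present [7–9]. We are not aware of an earlier result giving unboundedly many metastable states in an unstructured power-law sLIF network.

We obtain such a result when the threshold is very far above the reset. The reset then acts as a long dead time, and the network follows a population equation of the refractory Wilson–Cowan type [10,11], which also appears in epidemic models [12]. We tune the network to a degenerate long-wave instability of this equation. There, any oscillation in a whole band of frequencies suppresses all its competitors once it is established. A band of this kind is familiar from the dissipatively perturbed Korteweg–de Vries equation [13–15], which guided our choice of scaling. Our proof does not rely on those results or on numerical computation.

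Section II A defines the model and our notion of metastability. Sections II B and II C give the two constructions. Section II D finds the rhythms of the population equation, and Section II E shows that they survive spiking fluctuations. The estimates are proved in the appendices.

## II. Results

### A. Network model and metastable rhythms

We use the dimensionless model of [2]. There is one population $\mu=E$, or two populations $\mu\in\{E,I\}$, each with $N$ neurons. Neuron $i$ in population $\mu$ spikes with intensity $\lfloor V_i-\theta_\mu\rfloor_+^\alpha$ and is then reset to $0$. Between its own spikes,
$$dV_i=(\mathcal E_\mu-V_i)\,dt+\sum_jJ_{ij}\,dn_j ,\tag{2}$$
where $n_j$ counts the spikes of neuron $j$. For $j$ in population $\nu$, $J_{ij}=J_\nu\xi_{ij}/(pN)$. The $\xi_{ij}$ are independent Bernoulli variables with fixed mean $p\in(0,1]$.

We observe the mean recurrent input, which is a filtered population spike train:
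$$X(t)=X(0)e^{-t}+\sum_\nu\frac{J_\nu}N\sum_{j\in\nu}f_j(t),\qquad f_j(t)=\int_{(0,t]}e^{-(t-s)}dn_j(s).\tag{3}$$
An initial state consists of the voltages $V_i(0)$ and the starting value $X(0)$ of the filter.

**Definition.** Fix all parameters except $N$. The network has *$K$ metastable rhythms* if there are continuous periodic functions $X^1,\dots,X^K$ with different minimal periods, and constants $L,r,c>0$, such that:

1. The sets
$$\mathcal U_k=\Big\{f:[-L,0]\to\mathbb R\ :\ \sup|f-X^k(s+\cdot)|\le r\text{ for some }s\Big\}$$
are pairwise disjoint and contain no constant function.
2. For each $k$ and all large $N$, there is an initial state from which, with probability at least $1-e^{-cN}$, we have $X(t+\cdot)\in\mathcal U_k$ for all $t\in[L,e^{cN}]$.

The probability is over both the connections and the spikes. The phase of a rhythm may drift, but its waveform must persist.

Both constructions depend on an integer $M$, a small $\varepsilon>0$ and a much smaller $\delta>0$, chosen in that order. Set
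$$\sigma=\sqrt{2-\varepsilon^2},\qquad T=2\pi M/\varepsilon,\qquad \ell=T-\sigma,\qquad L=\ell/\delta .\tag{4}$$
Let $m=1$ for the homogeneous network and $m=2$ for the excitatory-inhibitory network. We define a voltage scale $\Delta$ and write the parameters as
$$\Delta^\alpha=\frac{\delta^2}m,\qquad\theta_E=\Delta e^{L},\qquad \mathcal E_\mu=\theta_\mu+\Delta(e_0-d_\mu),\qquad J_\mu=\Delta^{1-\alpha}\hat J_\mu ,\tag{5}$$
with $d_E=0$ and $d_I=1/2$. The scaled variables are
$$\tau=\delta t,\qquad x=e_0+X/\Delta,\qquad u=x^m-1,\qquad R(x)=x^m/m .$$
We will choose $\alpha=m+O(\delta)$, $\hat J_E=1+O(\delta)$ and the remaining parameters so that
$$e_0-x+\sum_\mu\hat J_\mu(x-d_\mu)^\alpha=\delta R(x)\,[\ell-H(u)]+O(\delta^2)\tag{6}$$
for $x\in[3/4,5/4]$, where $H$ is a prescribed function.

The idea behind these choices, justified in Appendix D, is as follows. An excitatory neuron stays below threshold for a time close to $L$ after each spike. Afterwards it fires at a rate close to $\delta^2R(x)$. By (6), leak and recurrent input nearly cancel, so the small fraction of silenced neurons controls the slow dynamics. The result is the population equation
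$$\frac{d}{d\tau}G(u(\tau))+H(u(\tau))+\int_0^\ell u(\tau-s)\,ds=0,\qquad G(u)=\int_1^x\frac{dx'}{R(x')} .\tag{7}$$

### B. Homogeneous networks

**Theorem 1.** *For every $K\ge1$ and $p\in(0,1]$ there is $\alpha_*\in(0,1)$ with the following property. For each $\alpha\in(\alpha_*,1)$ there are a threshold $\theta$, an input $\mathcal E\in(0,\theta)$ and a coupling $J\in(0,\theta)$ for which the homogeneous network has $K$ metastable rhythms.*

Since $\mathcal E<\theta$ and $J<\theta$, the right side of (1) is negative for $\bar V\ge\theta$. Every solution of (1) therefore converges to the quiescent state $\bar V=\mathcal E$. The one-loop corrections of [2] vanish there, because the intensity is zero near $\mathcal E$. The spiking network has this quiescent state too, along with the $K$ rhythms.

For the construction we take $m=1$ and
$$\alpha=1-\delta(2\sigma-\varepsilon),\qquad e_0=-\delta(\sigma-\varepsilon),\qquad \hat J_E=1+\delta(\ell+\sigma-\varepsilon).\tag{8}$$
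Expanding $x^\alpha$ in $\delta$ gives (6), with
$$\begin{aligned}H(u)&=(2\sigma-\varepsilon)\log x-(\sigma-\varepsilon)(1-x^{-1})=\sigma u-\tfrac12\varepsilon u^2+O(u^3),\\ G(u)&=\log x=u-\tfrac12u^2+O(u^3).\end{aligned}\tag{9}$$
As $\delta\to0$ we have $\alpha\uparrow1$, $J\to1$ and $\theta\to\infty$, while $\mathcal E-\theta$ tends to zero from below.

### C. Excitatory-inhibitory networks

With inhibition, the intensity can be the threshold-quadratic function that is the main example in [2].

**Theorem 2.** *Let $\alpha=2$ and $\theta_I=1$. For every $K\ge1$ and $p\in(0,1]$ there are a threshold $\theta_E>1$, inputs $\mathcal E_E\neq\mathcal E_I$ and couplings $J_E>0>J_I$ for which the excitatory-inhibitory network has $K$ metastable rhythms.*

Here we take $m=2$ and
$$\begin{aligned}H(u)&=(8\sigma-6\varepsilon)(1-x^{-1})-3(\sigma-\varepsilon)(1-x^{-2})=\sigma u-\tfrac34\varepsilon u^2+O(u^3),\\ G(u)&=2(1-x^{-1})=u-\tfrac34u^2+O(u^3).\end{aligned}\tag{10}$$
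Then $R(x)[\ell-H(u)]$ is a quadratic polynomial in $x$, so it can be written as $q_0+q_Ex^2-q_I(x-\frac12)^2$. Set
$$e_0=\tfrac14+\delta q_0,\qquad\hat J_E=1+\delta q_E,\qquad\hat J_I=-1-\delta q_I .\tag{11}$$
Because $\frac14-x+x^2-(x-\frac12)^2=0$, Eq. (6) holds with no error term.

### D. Rhythms of the population equation

Equations (9) and (10) have the same form, so one result covers both. Let
$$\gamma=\sqrt2/3,\qquad g(\kappa)=(\kappa^2-\kappa^4)/2 .$$
We regard (7) as a dynamical system on segments in $C([-\ell,0])$, with the supremum norm.

**Proposition 1.** *Fix $M\ge1$ and a real $b\ne0$, and let $\sigma,\ell$ be given by (4). Let $G,H$ be real on the real axis, and holomorphic and bounded on a fixed disc about $0$, uniformly in $\varepsilon$. Suppose that*
$$G(u)=u+bu^2+O(u^3),\qquad H(u)=\sigma u+\varepsilon bu^2+O(u^3).$$
*Then, for all small $\varepsilon$ and every $k\in M^{-1}\mathbb Z$ with $1/2<k<\sqrt3/2$, Eq. (7) has an exponentially orbitally stable periodic solution*
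$$u_k(\tau)=2\varepsilon^{3/2}A_k\cos\omega_k\tau+O(\varepsilon^2),\qquad A_k^2=\frac{\gamma g(k)}{2b^2},$$
*with minimal period $2\pi/\omega_k$, where $\omega_k=\varepsilon k+O(\varepsilon^4)$.*

The proof is in Appendices A–C. The band has a simple origin. Near $u=0$, a mode of frequency $\varepsilon\kappa$ grows at a rate proportional to $g(\kappa)$. Once the rhythm $u_k$ is established, this rate becomes
$$g(\kappa)-\tfrac43g(k)\tag{12}$$
to leading order, for every competing mode. Since $\max g=1/8$, all competitors decay when $g(k)>3/32$. For positive $k$, this is the condition $1/2<k<\sqrt3/2$.

### E. Impact of fluctuations on the rhythms

Fix $p$, $M$ and one of the two constructions. Choose $\varepsilon$ so small that Proposition 1 applies, the $\omega_k$ are distinct, and each $x_k=(1+u_k)^{1/m}$ takes values in $[7/8,9/8]$. Let $\Gamma_k\subset C([-\ell,0])$ be the set of segments of $x_k$.

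We *prepare* the network with a continuous history $y:[-\ell,0]\to[3/4,5/4]$ as follows. Take the times $t\in[-L,0]$ at which $N\delta\int_{-\ell}^{\delta t}R(y)$ is a positive integer. For small $\delta$ there are fewer than $N$ of them, and we assign them to different excitatory neurons as last spike times $t_i$. All other neurons get $t_i=-\infty$. Then set
$$X(0)=\Delta(y(0)-e_0),\qquad V_i(0)=\mathcal E_\mu+X(0)-\theta_\mu e^{t_i},\tag{13}$$
and extend $x$ to $\tau\in[-\ell,0]$ by $y$.

**Proposition 2.** *For each $\rho\in(0,1/8)$ there are $\rho_1,\delta_0>0$ such that the following holds for $\delta<\delta_0$ and $N\ge N_0(\delta)$. Prepare the network with any history within distance $\rho_1$ of $\Gamma_k$. Then, with probability at least $1-e^{-N\delta^6/20}$, the segment $x(\tau+\cdot)$ stays within distance $\rho$ of $\Gamma_k$ for all $\tau=\delta t$ with $0\le t\le e^{N\delta^6/20}$.*

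The proof is in Appendix D.

*Proof of Theorems 1 and 2.* Take $M=3K+3$, so that the band contains at least $K$ values of $k$. The sets $\Gamma_k$ are compact, and they are disjoint because they are different periodic orbits of (7). They contain no constant segment, since $\omega_k\ell\ge2\pi-o(1)$ and $u_k$ is a cosine to leading order.

Choose $\rho<1/8$ smaller than a third of their mutual distances and of their distances to the constants. Proposition 2 then gives both parts of the definition, with
$$X^k(t)=\Delta\big(x_k(\delta t)-e_0\big),\qquad r=\Delta\rho,\qquad c=\delta^6/20 .$$
The stated parameter inequalities hold for small $\delta$. Every sufficiently small $\delta$ is allowed, so (8) covers an interval $\alpha\in(\alpha_*,1)$. ∎

## III. Discussion

We have shown that the number of metastable states is unbounded over the family of homogeneous threshold power-law sLIF networks. This holds even inside the phase that the mean-field approximation labels quiescent. The additional states are stored in the distribution of times since the last spike, which a single mean voltage does not record.

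The examples lie far from the fitted parameters of [2]. The excitatory threshold grows like $e^{\ell/\delta}$, up to a power of $\delta$, and we have not estimated how small $\varepsilon$ and $\delta$ must be. Our results do not contradict the fixed-point count in [2], or its conclusions about steady states of superlinear networks with a common input. They show that a bound on all metastable states needs further assumptions.

One candidate assumption is a bound on the threshold. Another is convexity of the intensity in a single population. For $m=1$, the right side of (6) has second derivative $-\delta\,(2\sigma+H''(0))$ at $x=1$, to leading order. Our construction needs $H''(0)$ near zero, so it needs a concave recurrent drive. Theorem 1 obtains this from $\alpha<1$, and Theorem 2 obtains it from inhibition. Whether a single population with $\alpha\ge1$, or with $\theta=1$, can have arbitrarily many metastable states remains open.

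## Appendix A: The characteristic function

In Appendices A–C we put $\eta=\sqrt\varepsilon$ and fix $k$ in the band. Constants may depend on $M$, $b$ and the bounds on $G,H$. They do not depend on $\varepsilon$, on Fourier indices or on $\kappa$. A nonzero $\kappa\in M^{-1}\mathbb Z$ has $|\kappa|\ge1/M$, so lower powers of $|\kappa|$ can be absorbed into higher ones.

The linear part of (7) has characteristic function
$$D(\lambda)=\lambda+\sigma+\int_0^\ell e^{-\lambda s}ds .$$
It satisfies $\lambda D(\lambda)=P(\lambda)-e^{-\lambda\ell}$, where $P(\lambda)=1+\sigma\lambda+\lambda^2$. Also $D(\lambda)=T(1+o(1))$ when $\lambda T=o(1)$.

Both zeros of $P$ lie in the left half-plane. Hence, for $\operatorname{Re}\lambda\ge0$ and $y=\operatorname{Im}\lambda$,
$$|P(\lambda)|^2\ge|P(iy)|^2=1-\varepsilon^2y^2+y^4 .\tag{A1}$$
For small $\lambda$, Taylor expansion gives
$$\psi(\lambda):=\log P(\lambda)-\sigma\lambda=\tfrac12\varepsilon^2\lambda^2-\gamma\lambda^3+\tfrac12\lambda^4+O(\varepsilon^2|\lambda|^3+|\lambda|^5).\tag{A2}$$
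Write $\lambda=i\varepsilon\kappa+\Omega/T$ with $\kappa\in M^{-1}\mathbb Z$. Since $\varepsilon\kappa T\in2\pi\mathbb Z$,
$$\lambda D(\lambda)/P(\lambda)=1-e^{-\Omega-\psi(\lambda)} .\tag{A3}$$
Suppose now that $\kappa\neq0$, that $\varepsilon|\kappa|$ is small, and that $\Omega=\varepsilon^3Z$ with $Z=O(|\kappa|^3)$. Then $\lambda=i\varepsilon\kappa(1+O(\varepsilon^3\kappa^2))$, and (A2)–(A3) give
$$\frac{\lambda D(\lambda)}{\varepsilon^3P(\lambda)}=Z+i\gamma\kappa^3-\eta^2g(\kappa)+O(\eta^4|\kappa|^5),\qquad \frac{\lambda}{\varepsilon^3P(\lambda)}=\frac{i\kappa}{\eta^4}\big(1+O(\eta^2|\kappa|)\big).\tag{A4}$$

**Lemma A.** *Let $c_0=\gamma k^3/2$. Suppose $Z\in\mathbb C$ and $w\in\mathbb R$ satisfy $|Z|\le c_0$ and $|w+\gamma k^3|\le c_0$. Put $\lambda_j=i\varepsilon jk+\varepsilon^3(Z+ijw)/T$. For small $\varepsilon$,*
$$|D(\lambda_j)|\ge c\,\varepsilon\,(|\lambda_j|+\varepsilon)\qquad\text{for all integers }j\ne\pm1 .$$

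*Proof.* For $j=0$ we have $D(\lambda_0)=T(1+o(1))$.

For $2\le|j|\le s_0/\varepsilon$, with $s_0$ a small constant, the first expression in (A4) equals
$$i\gamma k^3(j^3-j)+Z+ij(w+\gamma k^3)+O(\varepsilon j^4).$$
We have $|j^3-j|\ge2(1+|j|)$ and $|j^3-j|\ge\frac34|j|^3$. The modulus is therefore at least $c|j|^3$ if $s_0$ is small. This gives $|D(\lambda_j)|\ge c\varepsilon^2j^2$, which suffices.

For $|j|>s_0/\varepsilon$ we have $|\operatorname{Im}\lambda_j|\ge s_0k/2$, $\operatorname{Re}\lambda_j=O(\varepsilon^4)$ and $|e^{-\lambda_j\ell}|=1+O(\varepsilon^3)$. The formula for $|P(iy)|$ in (A1) gives $|P(\lambda_j)|\ge1+c|\lambda_j|^2$. Hence $|D(\lambda_j)|\ge c|\lambda_j|$. ∎

## Appendix B: Existence of the rhythms

For $2\pi$-periodic $f=\sum f_je^{ijs}$ we use the Banach algebra norm $\|f\|=\sum|f_j|$. Write
$$\tilde G(u)=G(u)-u,\qquad \tilde H(u)=H(u)-\sigma u=\varepsilon bu^2+h_3u^3+O(u^4),$$
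where $h_3$ is real and bounded. We seek a real solution $u(\tau)=\eta^3v(\omega\tau)$ with
$$v_{\pm1}=A>0,\qquad\omega=\varepsilon k+\varepsilon^3w/T,\qquad w=-\gamma k^3+\eta^2w_2 .$$
The pair $(A^2,w_2)$ ranges over $[A_k^2/2,\,2A_k^2]\times[-C_1,C_1]$, with $C_1$ chosen below. With $\lambda_j=ij\omega$, Eq. (7) becomes
$$D(\lambda_j)v_j+\eta^{-3}\big[\lambda_j\tilde G(\eta^3v)_j+\tilde H(\eta^3v)_j\big]=0 .\tag{B1}$$
For bounded $\|v\|$,
$$\eta^{-3}\tilde G(\eta^3v)=\eta^3bv^2+O(\eta^6),\qquad\eta^{-3}\tilde H(\eta^3v)=\eta^5bv^2+\eta^6h_3v^3+O(\eta^9).\tag{B2}$$
These two maps have Lipschitz constants $O(\eta^3)$ and $O(\eta^5)$.

Divide the equations with $j\ne\pm1$ by $D(\lambda_j)$. By Lemma A, they become a fixed-point problem for $(v_j)_{j\ne\pm1}$ on the unit ball, with size and Lipschitz constant $O(\eta)$. It has a real solution of norm $O(\eta)$, which depends continuously on $(A^2,w_2)$.

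The part of $v^2$ outside $j=0,\pm2$ has norm $O(\eta)$, and $D(0)=T$. Substituting once more into (B1) therefore gives
$$\sum_{j\ne\pm1,\pm2}|v_j|=O(\eta^2).\tag{B3}$$

Define $Q(\kappa)=ib\kappa(1+i\kappa)$. For $j=1,2$, multiply (B1) by $\lambda_j/(\varepsilon^3P(\lambda_j))$ and use (A4) and (B2):
$$\big[ijw+i\gamma j^3k^3-\eta^2g(jk)\big]v_j+\eta Q(jk)(v^2)_j+i\eta^2jkh_3(v^3)_j=O(\eta^3).$$
The equation for $j=2$ gives
$$v_2=-\frac{\eta\,Q(2k)A^2}{6i\gamma k^3}+O(\eta^2).\tag{B4}$$
For $j=1$ we have $(v^2)_1=2Av_2+O(\eta^2)$ and $(v^3)_1=3A^3+O(\eta)$. Dividing by $\eta^2A$ gives
$$iw_2-g(k)+\beta A^2=\mathcal R(A^2,w_2),\qquad\beta=-\frac{2ib^2}{3\gamma k}(1+ik)(1+2ik)+3ikh_3 ,\tag{B5}$$
where $\mathcal R$ is continuous and $O(\eta)$. Note that $\operatorname{Re}\beta=2b^2/\gamma$.

Take $C_1=1+2A_k^2\sup_\varepsilon|\operatorname{Im}\beta|$. For small $\eta$, the map
$$(A^2,w_2)\mapsto\Big(\frac{g(k)+\operatorname{Re}\mathcal R}{\operatorname{Re}\beta},\ \operatorname{Im}\mathcal R-A^2\operatorname{Im}\beta\Big)$$
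sends the rectangle into itself. Brouwer's theorem gives a solution of (B5), with $A^2=A_k^2+O(\eta)$.

The resulting $u$ is continuous and solves (7) in the sense of distributions. Thus $G(u)$ is $C^1$, and so is $u$. Its minimal period is $2\pi/\omega$ because $v_1\ne0$.

## Appendix C: Stability of the rhythms

We use the following standard facts about a nonconstant periodic solution of a smooth autonomous retarded equation [16, Chs. 8 and 10].

- The nonzero spectrum of the monodromy operator consists of isolated eigenvalues of finite multiplicity, called multipliers.
- The number $e^{2\pi\lambda/\omega}$ is a multiplier exactly when the linearized equation has a nonzero solution $e^{\lambda\tau}W(\omega\tau)$ with $W$ of period $2\pi$.
- If the multiplier $1$ is algebraically simple and all others have modulus less than one, the orbit is exponentially orbitally stable.

With $\lambda_j=\lambda+ij\omega$, the linearized equation has the rows
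$$D(\lambda_j)W_j+\lambda_j\big(\tilde G'(u)W\big)_j+\big(\tilde H'(u)W\big)_j=0 .\tag{C1}$$
Since $\|\tilde G'(u)\|=O(\eta^3)$ and $\|\tilde H'(u)\|=O(\eta^5)$,
$$|D(\lambda_j)W_j|\le C\eta^3(|\lambda_j|+\varepsilon)\sup_l|W_l| .\tag{C2}$$
Suppose there is a nonzero solution with $\operatorname{Re}\lambda\ge0$. After shifting $\lambda$ by a multiple of $i\omega$ and normalizing, we may assume $W_0=1=\sup_l|W_l|$.

### 1. Location of possible unstable exponents

For $|\lambda|\ge2$ we have $|D(\lambda)|\ge|\lambda|-2/|\lambda|\ge|\lambda|/2$, which contradicts (C2) with $j=0$. So $|\lambda|<2$, and
$$|P(\lambda)|-e^{-\ell\operatorname{Re}\lambda}\le|\lambda D(\lambda)|\le C\eta^3|\lambda|(|\lambda|+\varepsilon).\tag{C3}$$
By (A1), $|P(\lambda)|\ge1-\varepsilon^4$. Hence $\ell\operatorname{Re}\lambda=O(\eta^3)$.

If $y=\operatorname{Im}\lambda$ satisfies $|y|\ge2\varepsilon$, then (A1) and (C3) give $y^4\le C\eta^3y^2$. In all cases, therefore, $|\lambda|=O(\eta^{3/2})$.

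Write $\lambda=i\varepsilon\kappa+\Omega/T$ with $\kappa\in M^{-1}\mathbb Z$ and $|\operatorname{Im}\Omega|\le\pi$. Then $\eta\kappa^2\le C$, and both $\operatorname{Re}\Omega$ and $\psi(\lambda)$ are $o(1)$. On the rectangle $|\operatorname{Re}z|\le1$, $|\operatorname{Im}z|\le4$ we have $|1-e^{-z}|\ge c|z|$. So (A3) and (C3) imply
$$|\Omega+\psi(\lambda)|\le C\eta^3|\lambda|(|\lambda|+\varepsilon).$$
If $\kappa=0$, then $\Omega=T\lambda$ and this forces $\lambda=0$. That contradicts (C2), because $D(0)=T$.

Thus $\kappa\ne0$ and $|\lambda|\le C\varepsilon|\kappa|$. It follows that $Z=\Omega/\varepsilon^3$ is $O(|\kappa|^3)$. Now (A4) and (C3) give
$$Z=-i\gamma\kappa^3+O(\eta\kappa^2),\qquad\eta\kappa^2\le C .\tag{C4}$$

Put $\kappa_j=\kappa+jk$. For $|j|\le2$ with $\kappa_j\ne0$, the numbers $|\kappa_j|$ and $|\kappa|$ are comparable. Multiply row $j$ by $\lambda_j/(\varepsilon^3P(\lambda_j))$, and use (A4) and the derivatives of the maps in (B2). This gives
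$$\big[Z+ijw+i\gamma\kappa_j^3-\eta^2g(\kappa_j)\big]W_j+2\eta Q(\kappa_j)(vW)_j+3i\eta^2\kappa_jh_3(v^2W)_j=O(\eta^3|\kappa_j|^3).\tag{C5}$$
The error $\eta^4|\kappa_j|^5$ from (A4) has been absorbed using $\eta\kappa^2\le C$.

### 2. Competing frequencies: $\kappa\ne\pm k$

By (C4), the bracket in (C5) equals $i\gamma\chi_j+O(\eta\kappa^2)$, where $\chi_j=\kappa_j^3-\kappa^3-jk^3$. Explicitly,
$$\chi_{\pm1}=\pm3k\kappa(\kappa\pm k),\qquad\chi_{\pm2}=\pm6k(\kappa\pm k)^2 .$$
These have modulus at least $c\kappa^2$, because $\kappa$ and $\kappa\pm k$ are nonzero multiples of $1/M$. The other terms in (C5) are $O(\eta\kappa^2)$. Hence $W_{\pm1}$ and $W_{\pm2}$ are $O(\eta)$.

In the exceptional case $\kappa_{\pm2}=0$, we have $\lambda_{\pm2}T=O(\varepsilon^3)$. Then $D(\lambda_{\pm2})=T(1+o(1))$, and (C2) gives the same bound on $W_{\pm2}$.

It follows that $(vW)_{\pm1}=A+O(\eta)$. Rows $\pm1$ now give
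$$W_{\pm1}=\mp\frac{2\eta Ab\,(1+i\kappa_{\pm1})}{3\gamma k\kappa}+O(\eta^2),\qquad W_1+W_{-1}=-\frac{4i\eta Ab}{3\gamma\kappa}+O(\eta^2).$$
By (B3) and (B4),
$$(vW)_0=A(W_1+W_{-1})+O(\eta^2),\qquad (v^2W)_0=2A^2+O(\eta).$$
Row $0$ therefore reads
$$Z+i\gamma\kappa^3-\eta^2g(\kappa)+\eta^2\frac{8b^2A^2}{3\gamma}(1+i\kappa)+6i\eta^2\kappa h_3A^2=O(\eta^3|\kappa|^3).$$
Taking real parts and using $A^2=A_k^2+O(\eta)$, we find
$$\eta^{-2}\operatorname{Re}Z=g(\kappa)-\tfrac43g(k)+O(\eta|\kappa|^3).$$
Since $\frac43g(k)>\frac18=\max g$, we have $g(\kappa)-\frac43g(k)\le-c(1+\kappa^4)$. So $\operatorname{Re}Z<0$ for small $\eta$, contradicting $\operatorname{Re}\lambda\ge0$.

### 3. Amplitude and phase: $\kappa=\pm k$

Replace $\lambda$ by $\lambda\mp i\omega$ and relabel the rows. By (C4), we now have $\lambda=\varepsilon^3Z/T$ with $Z=O(\eta)$.

For any $|Z|\le c_0$, divide the rows $j\ne\pm1$ by $D(\lambda_j)$. By Lemma A, their remaining terms define an operator of norm $O(\eta)$ on bounded sequences, holomorphic in $Z$. These rows therefore determine $(W_j)_{j\ne\pm1}$ as a linear function of $(W_1,W_{-1})$. This function is holomorphic in $Z$ and has norm $O(\eta)$.

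Normalize $\max|W_{\pm1}|=1$ and let $Z=O(\eta)$. Expansion (C5) applies to rows $\pm1,\pm2$, with $\kappa_j=jk$. Row $0$ gives $W_0=O(\eta^2)$. Row $2$ and (B4) give $W_2=2v_2W_1/A+O(\eta^2)$. Consequently
$$(vW)_1=v_2(2W_1+W_{-1})+O(\eta^2),\qquad(v^2W)_1=A^2(2W_1+W_{-1})+O(\eta).$$
Row $-1$ is treated in the same way. Put $z=Z/\eta^2$ and use (B5). Rows $\pm1$ become $\mathsf S(z)(W_1,W_{-1})^{\mathsf T}=0$, where $\mathsf S$ is holomorphic and
$$\mathsf S(z)=zI+A^2\begin{pmatrix}\beta&\beta\\ \bar\beta&\bar\beta\end{pmatrix}+O(\eta).$$
A nonzero solution requires $z=O(1)$. On every fixed disc,
$$\det\mathsf S(z)=z\,(z+2g(k))+O(\eta).$$
By Rouché's theorem, a large fixed disc contains exactly two zeros, both simple. One is near $-2g(k)<0$, and the other is near $0$. The second is exactly $0$, since $\dot u$ solves the linearized equation. So the only multiplier of modulus at least one is $1$, and its eigenspace is spanned by $\dot u$.

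Suppose this multiplier were not algebraically simple. Then the linearized equation would have a solution $\tau\dot u(\tau)+W(\omega\tau)$ with $W$ periodic. Equivalently, $\dot u+\lambda W$ would satisfy (C1) up to $O(\lambda^2)$ as $\lambda\to0$, with $\varepsilon$ fixed. Eliminating the rows $j\ne\pm1$ would give $\mathsf S(z)a(z)=O(z^2)$, for a holomorphic vector $a$ with $a(0)\ne0$. Then $\det\mathsf S$ would have a multiple zero at $0$, a contradiction. This proves Proposition 1. ∎

## Appendix D: Persistence in the spiking network

Here $p,M,\varepsilon$ are fixed, and constants do not depend on $\delta$ or $N$. We take $\delta$ small and then $N$ large. We view $x$ as a function of $t$ or of $\tau=\delta t$, as convenient.

Put $h=2\log(1/\delta)$ and $L_\mu=\log(\theta_\mu/\Delta)$. Thus $L_E=L$ and $L_I=\log(\sqrt2/\delta)\le h$. For population $\mu$, let:

- $S_\mu$ be the spike count divided by $N$, including the prepared spikes at times $t\le0$;
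- $\Lambda_\mu$ be the average intensity;
- $\bar f_\mu$ be the average of the $f_j$.

Let $t_*$ be the first time at which $x\notin[3/4,5/4]$ or some $\bar f_\mu>4\delta^2$. Pointwise estimates below hold for $t<t_*$, and their integrated forms hold up to and including $t_*$.

### 1. Reset and random connections

Let $X_i(t)=X(0)e^{-t}+\sum_jJ_{ij}f_j(t)$ and $x_i=e_0+X_i/\Delta$. If neuron $i$ last spiked at time $t_i$, then (2) and (13) give the exact formula
$$V_i(t)-\theta_\mu=\Delta\big(x_i(t)-d_\mu\big)-B_ie^{-(t-t_i)} .\tag{D1}$$
Here $B_i=\theta_\mu+\Delta(x_i(t_i)-d_\mu)$ if $t_i>0$, and $B_i=\theta_\mu$ otherwise.

Since $|J_\mu|/\Delta=O(\delta^{-2})$ and $\bar f_\mu\le4\delta^2$, we have $|x_i|\le C$. Hence $B_i/\Delta\in[\frac12e^{L_\mu},2e^{L_\mu}]$. This has two consequences.

- A neuron with $t-t_i\le L_\mu-C_2$ is below threshold, for a suitable constant $C_2$. In particular, its spikes are more than one time unit apart, so $f_i\le2$.
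- If $t-t_i\ge L_\mu+h$, the last term in (D1) has size at most $2\Delta\delta^2$.

A square matrix of order at most $2N$, with independent centered entries bounded by one, has operator norm at most $C\sqrt N$ with probability at least $1-2e^{-N}$ [17, Thm. 4.4.5]. Fix connections for which $(\xi_{ij}-p)$ satisfies this bound. Since $f_j\le2$, we obtain $\sum_i(x_i-x)^2\le C\delta^{-4}$.

At any time, then, all but $C\delta^{-8}$ neurons have $|x_i-x|\le\delta^2$. The exceptional neurons contribute $O(\delta^{-6}/N)$ to $\Lambda_\mu$. For large $N$, (D1) now gives $\Lambda_\mu\le2\delta^2$.

### 2. Spiking noise

Let $Y_\mu(t)=S_\mu(t)-S_\mu(0)-\int_0^t\Lambda_\mu$, stopped at $t_*$. We use Bernstein's inequality for martingales [18]. If a martingale starts at zero, has jumps of size at most one, and has predictable quadratic variation at most $v$, then its modulus reaches $a$ with probability at most $2\exp[-a^2/(2v+2a/3)]$.

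Apply this to the increments of $NY_\mu$ on each interval $[n,n+1]$, with $v=2N\delta^2$ and $a=N\delta^4$. Each failure probability is at most $2e^{-N\delta^6/5}$. Put $t_N=e^{N\delta^6/20}$. By a union bound, with probability at least $1-e^{-N\delta^6/20}$ the matrix bound holds and
$$|Y_\mu(t)-Y_\mu(s)|\le\delta^4(t-s+3)\qquad(0\le s\le t\le t_N).\tag{D2}$$
The rest of the proof is deterministic on this event, for times up to $\min(t_*,t_N)$.

From $\Lambda_\mu\le2\delta^2$, Eq. (D2) and the preparation,
$$S_\mu(t)-S_\mu(s)\le C\delta^2(t-s+1)\quad(s\le t),\qquad\bar f_\mu\le2\delta^2+O(\delta^4).\tag{D3}$$
The first bound also covers negative times. The second uses integration by parts for the contribution of $Y_\mu$.

### 3. The population equation

No neuron spikes twice in a window of length $L_\mu-C_2$. The fraction of neurons with $t-t_i<L_\mu-C_2$ is therefore exactly $S_\mu(t)-S_\mu(t-L_\mu+C_2)$. By (D3), the fraction with $t-t_i$ between $L_\mu-C_2$ and $L_\mu+h$ is $O(\delta^2h)$. Together with (D1), this gives
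$$\Lambda_\mu=\Delta^\alpha(x-d_\mu)^\alpha\big[1-F_\mu+O(\delta^2h)\big],\qquad F_\mu(t)=S_\mu(t)-S_\mu(t-L_\mu).\tag{D4}$$
By (D3), $F_I=O(\delta^2h)$ and $F_E=O(\delta)$. Hence $\Lambda_E=\delta^2[R(x)+O(\delta)]$. Integrating, using (D2), and using the preparation for negative times, we get
$$F_E=\delta\int_0^\ell R\big(x(\tau-s)\big)\,ds+O(\delta^2).\tag{D5}$$

Equation (3) is equivalent to
$$dx=(e_0-x)\,dt+\sum_\mu\hat J_\mu\Delta^{-\alpha}(\Lambda_\mu\,dt+dY_\mu).$$
Insert (D2), (D4), (D5) and the matching condition (6). For $0\le\tau'\le\tau''\le\delta\min(t_*,t_N)$, this yields
$$x(\tau'')-x(\tau')=-\int_{\tau'}^{\tau''}R(x)\Big[H(u)+\int_0^\ell u(\tau-s)\,ds\Big]d\tau+O\big(\delta h\,(1+\tau''-\tau')\big).\tag{D6}$$
Without the error term, this is (7) written in the variable $x$. Its vector field is Lipschitz on histories with values in $[3/4,5/4]$.

### 4. Confinement near a rhythm

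By Proposition 1, there are $\rho_1\in(0,\rho/4)$ and $\tau_1>0$ with the following property. Every solution of (7) that starts within $2\rho_1$ of $\Gamma_k$ stays within $\rho/2$ of it, and is within $\rho_1/2$ at time $\tau_1$. Distances are measured in the variable $x$.

Suppose the network's segment at $\tau=n\tau_1$ is within $\rho_1$ of $\Gamma_k$. This holds for $n=0$. The jumps of $x$ are $O(\delta^{-2}/N)$, so for large $N$ this segment is within $\delta$ of a continuous function. Let $\tilde x$ be the solution of (7) started from that function.

By (D6) and Gronwall's inequality, $|x-\tilde x|\le C\delta h$ for $n\tau_1\le\tau\le\min\big((n+1)\tau_1,\,\delta t_*,\,\delta t_N\big)$. The constant $C$ does not depend on $n$. Choose $\delta_0$ so that $\delta<\rho_1$ and $C\delta h<\rho_1/2$ for all $\delta<\delta_0$. The network then stays within $\rho$ of $\Gamma_k$ during this block, and is again within $\rho_1$ at the end of a complete block.

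By induction, the segment stays within $\rho$ of $\Gamma_k$ up to and including time $\min(t_*,t_N)$. At that time $x$ lies strictly inside $[3/4,5/4]$, and $\bar f_\mu<4\delta^2$ by (D3). Right-continuity then forces $t_*>t_N$. This proves Proposition 2. ∎

## References

1. A. Litwin-Kumar and B. Doiron, Nat. Neurosci. **15**, 1498 (2012).
2. S. Paliwal, G. K. Ocker and B. A. W. Brinkman, *Metastability in networks of nonlinear stochastic integrate-and-fire neurons*, arXiv:2406.07445.
3. G. K. Ocker, Phys. Rev. X **13**, 041047 (2023).
4. E. Löcherbach and P. Monmarché, *Metastability for systems of interacting neurons*, arXiv:2004.13353.
5. Q. Cormier, E. Tanré and R. Veltz, *Hopf bifurcation in a mean-field model of spiking neurons*, arXiv:2008.11116.
6. K. Pakdaman, B. Perthame and D. Salort, SIAM J. Appl. Math. **73**, 1260 (2013).
7. U. Ernst, K. Pawelzik and T. Geisel, Phys. Rev. Lett. **74**, 1570 (1995).
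8. M. Wolfrum and S. Yanchuk, Phys. Rev. Lett. **96**, 220201 (2006).
9. S. Yanchuk and P. Perlikowski, *Delay and periodicity*, arXiv:0902.3748.
10. H. R. Wilson and J. D. Cowan, Biophys. J. **12**, 1 (1972).
11. W. Gerstner, Neural Comput. **12**, 43 (2000).
12. H. W. Hethcote, H. W. Stech and P. van den Driessche, SIAM J. Appl. Math. **40**, 1 (1981).
13. D. E. Bar and A. A. Nepomnyashchy, Physica D **86**, 586 (1995).
14. M. A. Johnson, P. Noble, L. M. Rodrigues and K. Zumbrun, *Spectral stability of periodic wave trains of the Korteweg-de Vries/Kuramoto-Sivashinsky equation in the Korteweg-de Vries limit*, arXiv:1202.6402.
15. B. Barker, *Numerical proof of stability of roll waves in the small-amplitude limit for inclined thin film flow*, arXiv:1401.5371.
16. J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations* (Springer, 1993).
17. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
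18. S. van de Geer, Ann. Statist. **23**, 1779 (1995).
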